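# The Price of Not Storing Samples in Active Learning of Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zahin and Dasarathy proposed an active algorithm for Gaussian graphical model selection that can run online, with a sample bound that is quartic in the degree. We determine the dependence on the degree for a basic family of graphs when the learner has too little memory to hold even one sample. The graph is a single hidden clique of degree $d$ among $p$ vertices, with unit variances and edges of normalized strength $1/2$, where $\mathrm{polylog}\,p\le d\le p^{1/5}$. The learner makes one pass and has $s$ bits of memory, where $d\,\mathrm{polylog}\,p\le s\le p/\mathrm{polylog}\,p$. Let $q=\sqrt s+s/d^2$. Up to logarithmic factors, the optimal number of scalar samples is $p^3/q^2$ for learners that never return to a vertex they have dropped, and $p^2/q$ for unrestricted active learners. At the top of this memory range the two costs are $pd^4$ and $pd^2$, whereas $O(pd\log p)$ samples suffice with unlimited memory. The lower bounds need no computational assumption.**

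***Index Terms*—Gaussian graphical models, active learning, memory–sample tradeoffs**

## I. Introduction

A Gaussian graphical model records which pairs of variables remain dependent after conditioning on all the others. When joint measurements are costly, it is natural to learn this graph actively: the learner chooses which variables to observe in each round and pays for every scalar that it sees [2].

Zahin and Dasarathy [1] combine the active framework of [2] with the multiplicative weights method of [3, 4]. With edge strengths and variances held constant, their stated total sample complexity is $\tilde O(\sum_i (d^i_{\max})^4)$. Here $d^i_{\max}$ is the largest degree in the closed neighborhood of vertex $i$. They note that this bound leaves room for improvement, and that their method does not need to store its samples.

These two remarks suggest a question. A learner that keeps its data needs only $O(pd\log p)$ scalar samples for a graph of maximum degree $d$ with strong edges [5]. How far can the fourth power be lowered by a learner that cannot keep its data?

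**Contributions.** We answer this question for one hidden clique with strong edges, with $\mathrm{polylog}\,p\le d\le p^{1/5}$ and memory $d\,\mathrm{polylog}\,p\le s\le p/\mathrm{polylog}\,p$. Call a learner *nested* if the set of vertices that it samples only shrinks. This includes passive learners and the framework of [1, 2], which never samples a "settled" vertex again. Up to logarithmic factors, the optimal numbers of scalar samples are as follows.

| Memory, within the range above | Passive or nested | Unrestricted active |
|---|---|---|
| $s\le d^4$ | $p^3/s$ | $p^2/\sqrt s$ |
| $s\ge d^4$ | $pd^4\,(p/s)^2$ | $pd^2\,(p/s)$ |

In this range, no nested learner improves on $pd^4$ by more than logarithmic factors. Returning to dropped vertices lowers the degree exponent to two, and no further.

The exponents have a simple source. Although the edges are strong, the marginal correlations are only about $1/d$, so confirming one takes about $d^2$ samples. The learner can hold that many samples for about $s/d^2$ vertices, and it must catch two clique members at once. Our main task is to show that no other use of memory does better.

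The memory restriction matters. The algorithm of [1] keeps a weight for every candidate neighbor and so uses more than $p$ bits. Our lower bounds limit low-memory algorithms in its framework; they do not apply to that algorithm itself.

## II. Preliminaries

**Gaussian graphical models.** For $X\sim\mathcal N(0,\Sigma)$ with precision matrix $K=\Sigma^{-1}$, the graph has an edge $\{i,j\}$ when $K_{ij}\ne0$. The normalized strength of the edge is $|K_{ij}|/\sqrt{K_{ii}K_{jj}}$.

**Hidden cliques.** Put $D=d+1$. For $u\in\{0,\pm1\}^p$ with support $S$ of size $D$, let $P_u$ be the centered Gaussian law with

$$\Sigma_{ii}=1,\qquad \Sigma_{ij}=-u_iu_j/D\quad(i\neq j).$$

Its precision matrix is $\frac{D}{D+1}(\mathrm{Id}+uu^{T})$ on $S$ and the identity elsewhere. The graph is therefore a clique on $S$, and every edge has strength $1/2$. In the notation of [1], $\kappa=w_{\max}=1/2$, $\sigma_{\max}=1$ and $k_{\max}\le2$. We write $P_0$ for the standard Gaussian law.

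**Notation.** Logarithms are natural, $L=\lceil100\log p\rceil$, and $p$ is sufficiently large. The letters $C,c$ denote positive absolute constants, which may change from line to line. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log p$.

**Standard inequalities.** We use four facts.

- **(F1)** If $Z_j$ are independent mean-zero complex variables, $a\in\mathbb C$ and $r\ge2$, then $\|a+\sum_jZ_j\|_r^2\le|a|^2+r\sum_j\|Z_j\|_r^2$ [18].
- **(F2)** If $\mathcal T$ is a kernel operator and $1\le a\le r$, then $\|\mathcal T^{\otimes D}\|_{a\to r}\le\|\mathcal T\|_{a\to r}^D$ [19].

In the other two, $Y$ has independent mean-zero coordinates in $[-1,1]$.

- **(F3)** If $B$ is symmetric with zero diagonal and $|t|\le c/\|B\|_{\rm op}$, then $\mathbb Ee^{tY^TBY}\le e^{Ct^2\|B\|_F^2}$ [20, proof of Theorem 1.1].
- **(F4)** If $0\le t\|g\|^2\le1/4$, then $\mathbb Ee^{t(g\cdot Y)^2}\le(1-2t\|g\|^2)^{-1/2}\le e^{2t\|g\|^2}$. This follows from Hoeffding's lemma.

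## III. Related Work

Clique ensembles were used for passive lower bounds in [6] and for active lower bounds in [7]. For constant edge strength, the latter gives $\Omega(pd\log(p/d)/\log d)$ scalar samples. Neither work restricts memory. Up to rescaling, our family is the near-critical negative spike model, for which [13] gives evidence that efficient passive algorithms need about $d^2$ samples.

The closest memory bounds concern related models. Improving on [9], Dagan and Shamir [10] show that finding one Gaussian pair of correlation $\rho$ from $T$ full samples requires $sT=\tilde\Omega(p^2/\rho^2)$, provided $\rho$ is below roughly $p^{-3}$. Garg, Hastings, Pabbaraju and Sharan [11] prove $sT=\tilde\Omega(p^{0.99}/d)$ for detecting a positive $d$-sparse spike. Both results have multipass versions. One-pass bounds for sparse non-Gaussian component analysis appear in [12]. Our bounds instead treat strong edges, growing degree and adaptively chosen coordinates, and they match an algorithm throughout the stated range.

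Several ingredients come from earlier work. Subsampling coordinates to find a correlated set appears in [8]. Discarding computation paths that favor one hypothesis too strongly is central to [14, 15]; we do this with a different threshold at each time scale. Our set of heavy vertices resembles the density-restoring step of [16]. We also use Maurey's empirical method, as in [17].

## IV. Problem Setup

**Definition 1 (Learner).** An *$s$-bit learner with budget $N$* runs for $N$ rounds and has states $M_t\in\{0,1\}^s$. In round $t$ it uses $M_{t-1}$ to choose a possibly empty set $A_t\subseteq[p]$. It observes the coordinates $X^t_{A_t}$ of a fresh sample and computes $M_t$ from them and $M_{t-1}$. Every run satisfies $\sum_t|A_t|\le N$, and the final state determines the output.

All these maps may depend on $t$ and on a free random seed. Computation within a round is unrestricted. The learner is *nested* if $A_1\supseteq A_2\supseteq\cdots$ on every run.

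**Problem Statement.** Find the least budget with which an $s$-bit learner recovers the graph of every $P_u$ with probability at least $2/3$. Throughout, we assume

$$\log^{31}p\le d\le p^{1/5},\qquad d\log^{31}p\le s\le p/\log^{31}p,\tag{1}$$

and write $q=\sqrt s+s/d^2$. Note that $q\le p/D$ and $qd^2\le2p$. We have not optimized the powers of $\log p$.

## V. Algorithm

The algorithm first finds one member of the clique and then finds that member's neighbors. Put $n=25D^2L$. A pair $\{i,j\}$ *passes* on $n$ samples if

$$\Big|\sum_{t=1}^n\operatorname{sgn}(X^t_i)\operatorname{sgn}(X^t_j)\Big|\ge0.3\,n/D.$$

**Algorithm 1.**

1. Fix a prime $P\in[p,2p]$ and draw uniform residues $\alpha\ne0$ and $\beta$. Let $V=\{j:(\alpha j+\beta)\bmod P<LP/D\}$.
2. Split $V$ into consecutive groups of $g=\lfloor q/L^3\rfloor$ vertices, the last possibly smaller. For every two groups, possibly equal, sample their union $n$ times and test all pairs in it. Keep either all the signs or one counter per pair, whichever takes less space. Stop at the first passing pair and call one of its vertices $i$.
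3. Split the other vertices into groups of size $\lfloor s/L^2\rfloor$. Sample each group together with $i$ for $n$ rounds, keeping one counter per vertex. Output the clique on $i$ and the first $d$ vertices that pass with it.

## VI. Theoretical Guarantees

**Theorem 1.** *Under (1), Algorithm 1 uses at most $s$ bits, runs in polynomial time, and recovers the graph of every $P_u$ with probability $1-o(1)$. It uses $\tilde O(p^2/q)$ scalar samples in $\tilde O(p^2/q^2)$ rounds. Reading every coordinate in those rounds gives a passive learner with budget $\tilde O(p^3/q^2)$.*

*Proof.* Always $|V|\le\lceil2Lp/D\rceil$. The variable $|V\cap S|$ has mean at least $L$ and variance at most its mean, so it is at least two with probability $1-O(1/L)$.

A product of signs has mean $\frac2\pi\arcsin\Sigma_{ij}$. This is zero for a nonedge and exceeds $0.6/D$ in magnitude for an edge. By Hoeffding's inequality each test errs with probability at most $2e^{-L}$, and there are at most $p^3$ tests.

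Step 2 holds $O(\min\{gn,g^2L\})=o(s)$ bits. The counters of Step 3, the indices and the output also take $o(s)$ bits.

Step 2 uses $O((|V|/g+1)^2n)=\tilde O(p^2/q^2)$ rounds of size at most $2g$. Step 3 uses $\tilde O(pd^2/s)$ rounds and $\tilde O(pd^2)$ scalars. These are within the stated bounds because $qd^2\le2p$ and $q\le2s$. □

**Theorem 2 (Main Theorem).** *Assume (1). If an $s$-bit learner recovers the graph of every $P_u$ with probability at least $2/3$, then its budget is $\tilde\Omega(p^2/q)$. If the learner is nested, then its budget is $\tilde\Omega(p^3/q^2)$.*

### A. Reduction to a bound on the memory state

We may assume that $D$ divides $p$. Otherwise, keep $u$ away from fewer than $D$ vertices and generate their values from the seed. From here on we need only

$$d\ge L^{30},\qquad D^5\le Cp,\qquad L\le s\le p/L^{30}.\tag{2}$$

Condition (1) gives these even with $2s$ in place of $s$. Set

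$$b=p/D,\qquad \epsilon=1/L,\qquad \theta=L^2/\sqrt D,\qquad h=D^2/L^{30}.$$

Split the vertices into $D$ blocks of size $b$. The prior $\Pi$ on $u$ independently picks a uniform vertex and a uniform sign in each block. Our bounds hold for each value of the seed, so we treat the learner as deterministic.

**Proposition 1.** *Assume (2), and consider an $s$-bit learner with at most $p^5$ rounds. Suppose that $T$ rounds, fixed in advance, are full, meaning $A_t=[p]$. Suppose that the other, partial, rounds always satisfy $|A_t|\le b$ and $\sum|A_t|^2\le W$. Then the laws of the final state $M$ satisfy*

$$\mathbb E_{u\sim\Pi}\,\mathrm{TV}(P_u^M,P_0^M)\le \frac1L+L^{92}\,\frac{Tq^2+W}{p^2}.$$

*Proof of Theorem 2.* Take a learner with budget $N=\lfloor p^2/(qL^{95})\rfloor$. Simulate it in $T=\lfloor N/q\rfloor+1$ epochs, each consisting of $N$ partial rounds and then one full round. Queries of size at most $q$ use partial rounds. At a larger query, the simulator waits for the next full round.

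The simulator must also remember the original round number, so $2s$ bits suffice. It has $W\le qN$. Since $q/p\le2L^{-60}$, Proposition 1 makes the average total variation distance $o(1)$. Under $P_0$ the output is independent of $u$ and is correct with probability at most $b^{-D}$. The average success probability is therefore $o(1)$.

Now take a nested learner with $N=\lfloor p^3/(q^2L^{95})\rfloor$, and let $t_0=\lceil2N/p\rceil$. Treat its first $t_0$ rounds as full. By Proposition 1, drawing these samples from $P_0$ changes the average success probability by $o(1)$.

After this change, $M_{t_0}$ and $A=A_{t_0+1}$ are independent of $u$. Nestedness gives $|A|\le p/2$, and all later observations depend on $u$ only through $u_A$. At least $D/4$ blocks have at least $b/3$ vertices outside $A$. Except with probability $(2/3)^{D/4}$, one of these blocks has its clique member outside $A$. Given $u_A$, that member is uniform among at least $b/3$ vertices. The success probability is again $o(1)$. □

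### B. Capping the likelihood ratio

Unless indicated otherwise, the data now follow $P_0$, and $u\sim\Pi$ is independent of them. Conditional expectations given a state are taken with $u$ fixed. Let $\lambda_u=dP_u/dP_0$.

The next lemma limits the evidence that one state can retain about a collection of rounds. We prove it in Sections VI-C to VI-F.

**Lemma 1.** *Fix $T\le p^5$ full rounds, and let $M$ be the state at a fixed time. For each of these rounds $\tau$, let $c_\tau(u)\in[0,2]$ be determined by the earlier samples. Put*

$$z(u,M)=\mathbb E\Big[\sum_\tau c_\tau(u)(\lambda_u(X^\tau)-1)\,\Big|\,M\Big].$$

*There is an event $\mathcal H$, determined by $(u,M)$ and empty if $T\le h$, such that $\mathbb P(\mathcal H)$ and $\mathbb E[(z-\epsilon/2)_+\mathbf 1_{\mathcal H^c}]$ are both at most $4L^{90}Tq^2/p^2$.*

*Proof of Proposition 1.* Pad with idle rounds to length $n=2^J$, so that $J+1\le L$. Let $k(t)$ be the exponent of $2$ in $t$, with $k(0)=J+1$. Define

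$$t^-=t-2^{k(t)},\qquad \gamma_t=1+(J+1-k(t))\epsilon\in[1,2].$$

Then $\gamma_0=1$, $\gamma_n=1+\epsilon$, and $\gamma_{t^-}\le\gamma_t-\epsilon$ for $t\ge1$.

Fix $u$, and let $\lambda_t$ be the likelihood ratio of the observation in round $t$. Starting from $\ell_0=1$, put

$$\ell_t^\circ=\mathbb E[\ell_{t-1}\lambda_t\mid M_t],\qquad \ell_t=\min\{\ell_t^\circ,\gamma_t\}.$$

By induction, $\ell_t(m)P_0(M_t=m)\le P_u(M_t=m)$. The measure on the left at time $n$ has mass $1-\Delta(u)$, where $\Delta(u)=\sum_t\mathbb E(\ell_t^\circ-\ell_t)$. Since $\ell_n\le1+\epsilon$, the total variation distance is at most $\epsilon+\Delta(u)$.

For $a<t$ let

$$z_{a,t}=\mathbb E\Big[\sum_{a<\tau\le t}\ell_{\tau-1}(\lambda_\tau-1)\,\Big|\, M_t\Big].$$

Given $M_\tau$, the state $M_t$ is independent of the samples up to round $\tau$. Hence $\mathbb E[\ell_\tau\mid M_t]\le\mathbb E[\ell_{\tau-1}\lambda_\tau\mid M_t]$, and telescoping gives $\ell_t^\circ\le\gamma_a+z_{a,t}$. Use this with $a=t-1$ for the part of $\ell_t^\circ$ above $3$, and with $a=t^-$ for the rest:

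$$\ell_t^\circ-\ell_t\le(z_{t-1,t}-1)_++\min\{2,(z_{t^-,t}-\epsilon)_+\}.\tag{3}$$

Split each $z_{a,t}$ into its full and partial rounds, allowing a threshold of $\epsilon/2$ for each part. Lemma 1 handles the full rounds. The event $\mathcal H$ costs at most $2\mathbb P(\mathcal H)$ in the second term of (3) and is empty for the first.

For a partial query $A$, write the covariance of $X_A$ under $P_u$ as $\mathrm{Id}+E$. With $k=|A\cap S|$, we have $y:=\operatorname{tr}E^2=k(k-1)/D^2\le1-1/D$. The chi-square divergence from $P_0$ is

$$\det(\mathrm{Id}-E^2)^{-1/2}-1\le\frac y{1-y}\le y+Dy^2.$$

Under $\Pi$, $k$ is a sum of independent Bernoulli variables with mean $|A|/b\le1$. Thus $\mathbb E[k(k-1)]\le(|A|/b)^2$ and $\mathbb E[k^2(k-1)^2]\le7(|A|/b)^2$. The average divergence is at most $2|A|^2/p^2$.

The summands in $z_{a,t}$ are martingale differences, and $(x-\epsilon/2)_+\le x^2/(2\epsilon)$. So the partial rounds of a window contribute at most $4L\sum\mathbb E|A_\tau|^2/p^2$. Each round lies in at most $L+1$ of the windows in (3). Summing proves the proposition. □

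### C. Decomposing the likelihood ratio

Let $w(x)=e^{x^2/(2(D+1))}$ and $\omega\sim\mathcal N(0,\frac D{D+1})$. The formula for the precision matrix gives

$$\lambda_u(x)=C_0\,\mathbb E_\omega\prod_{j\in S}w(x_j)e^{\mathrm i\omega u_jx_j},\qquad C_0=\Big(\frac D{D+1}\Big)^{D/2}\sqrt{D+1}.\tag{4}$$

Put $\tilde x_j=x_j\mathbf 1\{x_j^2\le L\}$ and $\tilde\lambda_u(x)=\lambda_u(\tilde x)$. Note that $1\le w(\tilde x_j)\le1+L/D$. Let $\lambda_u^{\rm hi}$ be the part of (4), evaluated at $\tilde x$, that comes from $\omega^2>L^2/D$.

Let $a_\omega=\mathbb E[w(\tilde X_1)\cos(\omega\tilde X_1)]$. For $\omega^2\le L^2/D$, define

$$\phi(x)=\frac{w(\tilde x)\sin(\omega\tilde x)}{a_\omega},\qquad \chi(x)=\frac{w(\tilde x)\cos(\omega\tilde x)}{a_\omega}-1.$$

Both have mean zero. Since $|\omega\tilde x|\le L^{3/2}/\sqrt D$, they satisfy $|\phi|\le\theta$ and $|\chi|\le\theta^2$. Expand

$$\operatorname{Re}\prod_{j\in S}\big(1+\mathrm iu_j\phi(x_j)+\chi(x_j)\big)=1+\sum_{j\in S}\chi(x_j)+\Phi^\phi_u+\Phi^\chi_u+\Phi^{\ge3}_u.$$

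Here

$$\Phi_u^\phi=-\sum_{i<j}u_iu_j\phi(x_i)\phi(x_j),\qquad\Phi_u^\chi=\sum_{i<j}u_i^2u_j^2\chi(x_i)\chi(x_j),$$

and $\Phi_u^{\ge3}$ collects the terms that involve at least three vertices. Let $\Omega$ be the law of $\omega$, restricted to $\omega^2\le L^2/D$ and weighted by $C_0a_\omega^D$. Set

$$\Phi_u=\lambda_u^{\rm hi}+\int(\Phi_u^\phi+\Phi_u^\chi+\Phi_u^{\ge3})\,d\Omega.$$

**Lemma 2.** *The measure $\Omega$ has mass at most $2$. For every $u$, we have $\|\lambda_u-1-\Phi_u\|_1\le p^{-40}$ and $\|\Phi_u\|_2\le p$. For every $f\in L^2(\Pi)$,*

$$\big\|\mathbb E_\Pi[f(u)\lambda_u^{\rm hi}]\big\|_{p/L^2}\le e^{-cL^2}\|f\|_2.\tag{5}$$

*Proof.* Fix $\omega^2>L^2/D$ and consider one block. For $x\in\mathbb R^b$, the function $\Psi_x(j,\sigma)=e^{\mathrm i\omega\sigma\tilde x_j}$ is a unit vector in $L^2$ of the uniform measure on $[b]\times\{\pm1\}$. For independent standard Gaussian vectors $x,x'$,

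$$\langle\Psi_x,\Psi_{x'}\rangle=\frac1b\sum_j\cos\big(\omega(\tilde x_j-\tilde x'_j)\big).$$

For $Z\sim\mathcal N(0,2)$, unimodality of the density gives $\mathbb P(|\sin\omega Z|<t)\le Ct(1+1/|\omega|)$. Hence each cosine has magnitude at most $1-cL^2/D$ with probability at least $2/3$. By Hoeffding's inequality, $|\langle\Psi_x,\Psi_{x'}\rangle|\le1-4\delta$ except with probability $e^{-cb}$, for some $\delta=cL^2/D$.

If $\Psi_x$ and $\Psi_{x'}$ both have inner product exceeding $1-\delta$ in magnitude with a unit vector $f$, then $|\langle\Psi_x,\Psi_{x'}\rangle|>1-4\delta$. Therefore $\mathbb P(|\langle f,\Psi_x\rangle|>1-\delta)^2\le e^{-cb}$. With $r=p/L^2$, this gives $\mathbb E|\langle f,\Psi_x\rangle|^r\le2e^{-cb}$.

Restoring the factor $w$ changes the inner product by at most $L/D$. So the one-block operator with kernel $w(\tilde x_j)e^{\mathrm i\omega\sigma\tilde x_j}$ has $2\to r$ norm at most $e^{-cL^2/D}$. Now (F2) and integration over $\omega$ give (5). Applying this operator to $f=1$ also shows that $|a_\omega|\le e^{-cL^2/D}$.

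Each coordinate is standard normal under both $P_0$ and $P_u$, and $\tilde\lambda_u\le C_0\prod_{j\in S}w(\tilde x_j)$. Consequently $\|\tilde\lambda_u\|_2\le C\sqrt D$, and a union bound gives

$$\|\lambda_u-\tilde\lambda_u\|_1\le2De^{-L/2}(1+\sqrt{D+1})\le p^{-48}.$$

Write $|\Omega|$ for the mass of $\Omega$, and $\bar\chi=\int\chi\,d\Omega$. By construction,

$$\tilde\lambda_u=|\Omega|+\sum_{j\in S}\bar\chi(x_j)+\Phi_u.\tag{6}$$

Condition (6) on one coordinate $x_j$ with $j\in S$. The terms involving two or more vertices vanish, and $\lambda_u^{\rm hi}$ contributes at most $e^{-cL^2}$ by the bound on $a_\omega$. Since $\mathbb E[\lambda_u\mid x_j]=1$, we get $\||\Omega|+\bar\chi-1\|_1\le p^{-45}$. Thus $||\Omega|-1|\le p^{-45}$ and $\|\bar\chi\|_1\le2p^{-45}$. Substituting these bounds and $|\bar\chi|\le2\theta^2$ into (6) proves the remaining claims. □

### D. Terms involving three or more vertices

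In this subsection and the next, fix a low frequency $\omega$ and a state $m$ with $P_0(M=m)\ge e^{-2s}$. Also fix a set $\mathcal A$ of vectors $u$ with $\mu=\Pi(\mathcal A)\ge e^{-L}$. Write

$$Q=P_0(\,\cdot\mid M=m),\qquad\nu=\Pi(\,\cdot\mid\mathcal A),\qquad\Gamma=\frac qp\sqrt{T/\mu}.$$

For a family of functions $\Psi_u$, define

$$\mathcal S(\Psi)=\mathbb E_Q\sum_\tau\mathbb E_{u\sim\nu}[c_\tau(u)\Psi_u(X^\tau)].$$

**Lemma 3.** *Let $F_\tau$ be a real adapted sequence of length $T$. Let $\|F_\tau\|_j$ denote its norm under $P_0$ conditional on the past, for integers $1\le j\le4s$.*

*(a) If the $F_\tau$ are martingale differences and $\|F_\tau\|_j\le\beta j$ for all such $j$, then $\mathbb E_Q|\sum F_\tau|\le C\beta(s+\sqrt{sT})$.*

*(b) If $\|F_\tau\|_j\le\alpha+\beta j$ for all such $j$, then $\mathbb E_Q\sum|F_\tau|\le C(\beta s+(\alpha+\beta)T)$.*

*Proof.* Put $r=2s$. Hölder's inequality gives $\mathbb E_Q|Z|\le e(\mathbb E|Z|^r)^{1/r}$ for every $Z$, so it suffices to bound $r$-th moments.

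(a) Let $\Lambda=4e\beta(r+\sqrt{rT})$ and $g(y)=(\Lambda^2+y^2)^{r/2}$. Then $g''\le r^2g/\Lambda^2$ and $g(y+t)\le g(y)(1+|t|/\Lambda)^r$. Conditionally on the past, the binomial theorem gives

$$\mathbb E(1+|F_\tau|/\Lambda)^{2r}\le\sum_{j\ge0}(2er\beta/\Lambda)^j\le2.$$

By Taylor's theorem and Cauchy–Schwarz, each step multiplies the expected value of $g$ at the partial sum by at most $1+12r^2\beta^2/\Lambda^2$. Hence $\mathbb E|\sum F_\tau|^r\le(e\Lambda)^r$.

(b) Let $\Lambda=4e(\beta r+(\alpha+\beta)T)$. Using $(\alpha+\beta j)^j\le(2\alpha)^j+(2\beta j)^j$, we have, conditionally on the past,

$$\mathbb E(1+|F_\tau|/\Lambda)^r\le e^{2r\alpha/\Lambda}+4er\beta/\Lambda\le e^{r/T}.$$

Multiplying over $\tau$ gives $\mathbb E(\sum|F_\tau|)^r\le(e\Lambda)^r$. □

**Lemma 4.** $\mathcal S(\Phi^{\ge3})\le L^{-2}+L^{41}\Gamma$.

*Proof.* Let $2\le r\le4s$. For complex $\xi,\zeta$, define an operator on one block by

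$$\mathcal Tf(x)=\mathbb E_{j,\sigma}\big[f(j,\sigma)(1+\xi\sigma\phi(x_j)+\zeta\chi(x_j))\big].$$

Put $\delta=\theta|\xi|+\theta^2|\zeta|$, and suppose that $|\xi|,|\zeta|\le L^{-6}\sqrt{p/r}$. Then

$$r\theta^4|\zeta|^2/b\le L^{-4}/D,\qquad r\delta^2/b\le L^{-4}.$$

*A bound from $L^2$.* Write $f=\bar f+g$ with $\bar f=\mathbb Ef$. By (F1),

$$\|\mathcal Tf\|_r^2\le|\bar f|^2+\frac{2r}b\big(\theta^4|\zeta|^2|\bar f|^2+\delta^2\|g\|_2^2\big)\le(1+1/D)\|f\|_2^2.\tag{7}$$

*A bound from $L^{1+\epsilon}$.* Suppose also that $|\xi|\le L^{-6}\sqrt D$ and $|\zeta|\le L^{-6}D$, so that $\delta\le2L^{-2}$. We claim that

$$\|\mathcal Tf\|_r\le(1+1/D)\|f\|_{1+\epsilon}.\tag{8}$$

By scaling and continuity, take $\bar f=1$. Let $G=\mathbb E\min\{|g|,|g|^2\}$. In the mean-zero part of $\mathcal Tf$, treat $g\mathbf 1\{|g|\le1\}$ as in (7), and bound the contribution of the rest of $g$ pointwise. This gives

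$$\|\mathcal Tf\|_r\le1+1/D+(\delta+r\delta^2/b)G\le1+1/D+\epsilon G/12.$$

For $y\in\mathbb C$, the Hessian of $|\cdot|^{1+\epsilon}$ along the segment from $1$ to $1+y$ is at least $\epsilon/(1+|y|)$ in every direction. Hence

$$|1+y|^{1+\epsilon}\ge1+(1+\epsilon)\operatorname{Re}y+\tfrac\epsilon4\min\{|y|,|y|^2\}.$$

If $G\le4$, this yields $\|f\|_{1+\epsilon}\ge\sqrt{1+\epsilon G/4}\ge1+\epsilon G/12$. If $G>4$, the same lower bound follows from $\|f\|_1\ge G-1$. This proves (8).

*All blocks together.* By (F2), both norms of $\mathcal T^{\otimes D}$ are at most $e$. Apply this operator to $f=c_\tau\mathbf 1_{\mathcal A}/\mu$, which has $\|f\|_2\le2\mu^{-1/2}$ and $\|f\|_{1+\epsilon}\le2e$. Write $\mathcal T^{\otimes D}f=\sum_{k,l}\xi^k\zeta^lF_{kl}$. Then

$$F_\tau:=\mathbb E_\nu[c_\tau\Phi_u^{\ge3}]=\sum_{k\text{ even},\ k+l\ge3}\mathrm i^kF_{kl}.$$

Cauchy's integral formula gives $\|F_{kl}\|_r\le e\|f\|\,|\xi|^{-k}|\zeta|^{-l}$, with either norm of $f$ and the corresponding radii. The largest permitted radii are all at least $2$.

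With the radii for (7), the sum of $|\xi|^{-k}|\zeta|^{-l}$ over these indices is at most $CL^{18}(r/p)^{3/2}$. With those for (8), it is at most

$$C(|\zeta|^{-3}+|\xi|^{-2}|\zeta|^{-1}+|\xi|^{-4})\le CL^{24}(r/p+D^{-2}).$$

Therefore, conditionally on the past,

$$\|F_\tau\|_r\le L^{25}\min\{\mu^{-1/2}(r/p)^{3/2},\ r/p+D^{-2}\}.\tag{9}$$

If $T\le h$, Lemma 3(b) gives $\mathcal S(\Phi^{\ge3})\le CL^{25}(s/p+T/D^2)\le L^{-2}$.

If $T>h$, use $\min\{x,y\}\le x^{2/3}y^{1/3}$ in (9) to obtain

$$\|F_\tau\|_r\le L^{25}\frac rp\big(1+(\mu D^2)^{-1/3}\big)\le2L^{25}\frac rp\big(1+(\mu D^2)^{-1/2}\big).$$

The $F_\tau$ are martingale differences, so Lemma 3(a) gives

$$\mathcal S(\Phi^{\ge3})\le CL^{25}\Big(\frac sp+\frac{s/D+\sqrt{sT}}{p\sqrt\mu}\Big).$$

Finally, $\sqrt s\le q$ and $s/D\le qD\le L^{15}q\sqrt T$. □

### E. Terms involving two vertices

Both $\Phi^\phi_u$ and $\Phi_u^\chi$ have the form $\sum_{i<j}e_{ij}(u)Y_iY_j$, with independent mean-zero $Y_j\in[-1,1]$. The two cases are

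$$e_{ij}=-\theta^2u_iu_j,\ \ Y_j=\phi(X_j)/\theta\qquad\text{and}\qquad e_{ij}=\theta^4u_i^2u_j^2,\ \ Y_j=\chi(X_j)/\theta^2.$$

We need two definitions, neither of which depends on $\mathcal A$.

**Heavy vertices.** For $J\subseteq[p]$ let

$$\mathcal D(J)=\sum_\tau\mathbb E_Q\,\mathrm{KL}\big(Q(X^\tau_J\in\cdot\mid X^{<\tau})\,\big\|\,\mathcal N(0,\mathrm{Id})\big).$$

The chain rule gives $\mathcal D(J)\le\mathrm{KL}(Q\|P_0)\le2s$. If $T>h$, let $H=H(m)$ be an inclusion-maximal set with $\mathcal D(H)\ge h|H|$. Otherwise let $H=\emptyset$. In either case $|H|\le2s/h$.

**Regular states.** Take a vertex $j$, a nonempty set $J\not\ni j$ and an integer $1\le R\le D$. Take also an array $\mathbf u=(u^{il})_{i\in J,\,l\le R}$ with entries in $\operatorname{supp}\Pi\cup\{0\}$. With $c_\tau(0)=0$, put

$$g_{\tau i}=\frac1{2\theta^2R}\sum_lc_\tau(u^{il})e_{ij}(u^{il})\in[-1,1],$$

$$\mathcal E=\frac1{4|J|}\sum_\tau\Big[\Big(\sum_{i\in J}g_{\tau i}Y_i^\tau\Big)^2-2\|g_\tau\|^2\Big].$$

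Applying (F4) round by round gives $\mathbb Ee^{\mathcal E}\le1$. Define

$$\Xi=\sum_{j,J,R}e^{-L|J|}\,\mathbb E_{\mathbf u}e^{\mathcal E},$$

where the entries of $\mathbf u$ are independent with law $(\Pi+\delta_0)/2$. Then $\mathbb E\Xi\le1$. Call $m$ *regular for $\omega$* if $\mathbb E_Q\Xi\le e^{2L}$ in both of the cases above.

**Lemma 5.** *Suppose that $m$ is regular for $\omega$ and that $|S\cap H|\le1$ for all $u\in\mathcal A$. Then $\mathcal S(\Phi^\phi)$ and $\mathcal S(\Phi^\chi)$ are at most $L^{-2}+L^{41}\Gamma$.*

*Proof.* Let $\nu_j=\nu(j\in S)$ and $\nu_{ij}=\nu(i,j\in S)\le1/(\mu b^2)$. Let $B^\tau_{ij}=\mathbb E_\nu[c_\tau e_{ij}]$, with zero diagonal. The quantity to bound is $\mathbb E_Q\sum_\tau\sum_{i<j}B^\tau_{ij}Y_i^\tau Y_j^\tau$. We have

$$\sum_{i<j}(B_{ij}^\tau)^2\le\frac{4L^{16}}{\mu p^2}.\tag{10}$$

For $\Phi^\phi$ this is Bessel's inequality, since the functions $bu_iu_j$ with $i,j$ in different blocks are orthonormal in $L^2(\Pi)$. For $\Phi^\chi$ it follows from $\sum\nu_{ij}^2\le D^2/(\mu b^2)$.

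*Step 1: vertices favored by $\nu$.* Let $I_0=\{j:\nu_j>4/b\}$. Independence across blocks gives $\mathbb E_\nu e^{|S\cap I_0|}\le e^{L+2|I_0|/b}$. Since $\mathbb E_\nu|S\cap I_0|\ge4|I_0|/b$, Jensen's inequality forces $|I_0|/b\le L/2$. Thus $\mathbb E_\nu e^{|S\cap I_0|}\le e^{2L}$.

Put $I=I_0\cup H$. Jensen's inequality, with and without conditioning on $j\in S$, gives

$$\sum_{i\in I}\nu_i\le4L,\qquad\sum_{i\in I\setminus\{j\}}\nu_{ij}\le4L\nu_j\quad\text{if }\nu_j\ge e^{-L}.\tag{11}$$

*Step 2: pairs outside $I$.* The restriction of $B^\tau$ to $I^c$ has operator norm at most $CL^8/p$. For $\Phi^\chi$, its row sums are at most $2\theta^4D\cdot4/b=8L^8/p$.

For $\Phi^\phi$, take a unit vector $v$ supported on $I^c$. Hoeffding's inequality for the signs shows that $(u\cdot v)^2\le4L\|v_S\|^2$ outside a set of $\Pi$-measure $2e^{-2L}$. That set has $\nu$-measure at most $2e^{-L}$. Also $(u\cdot v)^2\le D$ and $\mathbb E_\nu\|v_S\|^2\le4/b$. Hence $|v^TB^\tau v|\le C\theta^2L/b=CL^5/p$.

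Let $Z$ be the sum over all rounds of the terms with both vertices outside $I$. By (F3), (10) and Jensen's inequality,

$$t\,\mathbb E_QZ\le2s+Ct^2TL^{16}/(\mu p^2)\qquad(0<t\le cp/L^8).$$

Optimizing over $t$ gives $\mathbb E_QZ\le CL^8(s/p+\Gamma)$.

*Step 3: choosing an order.* Relabel the vertices so that $H$ comes first and the rest follow in decreasing order of $\nu_j$. Then $I$ is an initial segment. Define

$$v_{\tau j}=\mathbb E_Q[Y_j^\tau\mid X^{<\tau},X^\tau_{<j}],\qquad r_j=\sum_\tau\mathbb E_Qv_{\tau j}^2.$$

Pinsker's inequality and the chain rule give $\sum_jr_j\le4s$.

Every initial segment $J$ of $H^c$ satisfies $\sum_{j\in J}r_j\le2h|J|$. If $T\le h$, this follows from $|v_{\tau j}|\le1$. Otherwise the sum is at most $2(\mathcal D(H\cup J)-\mathcal D(H))$, and the maximality of $H$ applies.

Summation by parts and (11) now give $\sum_{j\in I\setminus H}\nu_jr_j\le8hL$. By Cauchy–Schwarz,

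$$\sum_{j\in I\setminus H}\nu_j\sqrt{r_j}\le6L\sqrt h,\qquad\sum_{j\notin I}\nu_j\sqrt{r_j}\le8D\sqrt{s/p}.\tag{12}$$

Pairs inside $H$ have $B_{ij}^\tau=0$. Pairs with $\nu_{ij}<e^{-L}$ contribute at most $Tp^2e^{-L}$ in total. For $j\notin H$, put

$$I_j=\{i\in I:i<j,\ \nu_{ij}\ge e^{-L}\},\qquad U_j^2=\mathbb E_Q\sum_\tau\Big(\sum_{i\in I_j}B_{ij}^\tau Y_i^\tau\Big)^2.$$

Replacing $Y_j^\tau$ by its conditional mean $v_{\tau j}$ shows that the remaining pairs contribute at most $\sum_{j\notin H}\sqrt{r_j}\,U_j$.

*Step 4: bounding $U_j$.* Fix $j$ and $R$. Partition $I_j$ into at most $2L$ nonempty classes of the form $J=\{i\in I_j:\gamma/2<\nu_{ij}\le\gamma\}$.

For one class, draw the entries of $\mathbf u$ independently of each other and of the data. With probability $\nu_{ij}/\gamma$, take $u^{il}$ from $\nu(\,\cdot\mid i,j\in S)$; otherwise take $u^{il}=0$. Given the data, $g_{\tau i}$ then has mean $B_{ij}^\tau/(2\theta^2\gamma)$ and variance at most $1/R$.

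Each entry has density at most $2e^{2L}$ with respect to $(\Pi+\delta_0)/2$. Averaging over $Q$ and this array, regularity gives

$$\mathbb E\mathcal E\le\log\mathbb Ee^{\mathcal E}\le3LR|J|+L|J|+2L\le6LR|J|.$$

By convexity of the square,

$$\mathbb E_Q\sum_\tau\Big(\sum_{i\in J}B^\tau_{ij}Y_i^\tau\Big)^2\le2\sum_{i\in J}\mathbb E_Q\sum_\tau(B_{ij}^\tau)^2+\frac{8\theta^4\gamma^2T|J|}R+96\,\theta^4\gamma^2LR|J|^2.$$

Sum the square roots over the classes, using $\gamma\le2\nu_{ij}$ and (11). This gives

$$U_j\le C\sqrt L\,V_j+C\theta^2L^{3/2}\sqrt R\,\nu_j,\tag{13}$$

where

$$V_j^2=\sum_{i\in I_j}\Big(\mathbb E_Q\sum_\tau(B_{ij}^\tau)^2+\frac{\theta^4T\nu_{ij}^2}R\Big).$$

*Step 5: summing over $j$.* Take $R=1$ for $j\in I\setminus H$. For $j\notin I$, take

$$R=R_*:=\min\{D,\lfloor p/(sL^{30})\rfloor\}\ge1.$$

By (12), the second term of (13) contributes at most

$$C\theta^2L^{3/2}\big(L\sqrt h+D\sqrt{R_*s/p}\big)\le L^{-8}.$$

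By (10), (11), $\nu_{ij}\le1/(\mu b^2)$ and $\sum_j\nu_j=D$,

$$\sum_jV_j^2\le\frac{4L^{16}T}{\mu p^2}+\frac{L^8T}{\mu p^2}\Big(16L^2+\frac{4LD}{R_*}\Big)\le\frac{CL^{16}TD}{\mu p^2R_*}.$$

Since $D^5\le Cp$, we have $sD/R_*\le s+2L^{30}Ds^2/p\le CL^{30}q^2$. Cauchy–Schwarz and $\sum r_j\le4s$ therefore bound the contribution of the first term of (13) by $L^{24}\Gamma$. Adding the contribution of Step 2 completes the proof. □

### F. Proof of Lemma 1

Assume $T\ge1$. Call $m$ *common* if $P_0(M=m)\ge e^{-2s}$. The other states have total probability at most $e^{-s}\le e^{-L}$.

Let $\mathcal H$ be the event that $M$ is common and $|S\cap H(M)|\ge2$. It is empty if $T\le h$. Otherwise

$$\mathbb P(\mathcal H)\le\Big(\frac{2s}{hb}\Big)^2=\frac{4L^{60}s^2}{D^2p^2}\le\frac{4L^{90}Tq^2}{p^2}.$$

Define $\tilde z$ as $z$, with $\Phi_u$ in place of $\lambda_u-1$. Lemma 2 gives $\mathbb E|z-\tilde z|\le2Tp^{-40}$ and $\|\tilde z\|_2\le2Tp$.

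Call a common state *typical* if the frequencies for which it is not regular have $\Omega$-measure at most $e^{-L}$. Two applications of Markov's inequality show that $M$ is typical with probability at least $1-5e^{-L}$. For typical $m$, let

$$\mathcal A=\{u:\tilde z(u,m)>\epsilon/2,\ |S\cap H(m)|\le1\},\qquad\mu=\Pi(\mathcal A).$$

By Cauchy–Schwarz, the atypical states and the states with $\mu<e^{-L}$ together contribute at most $2Tp\sqrt{6e^{-L}}\le Tp^{-40}$ to $\mathbb E[(\tilde z-\epsilon/2)_+\mathbf 1_{\mathcal H^c}]$.

Consider any other state. Inequality (5) and Hölder's inequality give $\mathcal S(\lambda^{\rm hi})\le CTe^{L/2-cL^2}$. At frequencies where the state is not regular, the pair terms contribute at most $4TDL^4e^{-L}$, because each is bounded by $D^2\theta^2$. Lemmas 4 and 5 cover all the other terms. Hence

$$\mathbb E_\nu\tilde z=\mathcal S(\Phi)\le\epsilon/4+L^{42}\Gamma.$$

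The contribution of this state is therefore

$$\mu\,(\mathbb E_\nu\tilde z-\epsilon/2)\le L^{42}\frac qp\sqrt{T\mu}-\frac{\epsilon\mu}4\le\frac{L^{85}Tq^2}{p^2}.$$

Averaging over $m$ proves Lemma 1 and completes the proof of Theorem 2. □

### G. Consequences

**Advantage of returning to dropped vertices.** Under (1), nested sampling saves at most logarithmic factors over passive sampling on this family. Unrestricted sampling saves a factor $\tilde\Theta(p/q)$, which is at least $\tilde\Omega(d^2)$.

**Comparison with the local-degree bound.** For a single clique, $\sum_i(d^i_{\max})^4=O(p)$. Yet under (1) every nested learner needs $\tilde\Omega(pd^4)$ scalar samples. In this memory range the framework of [1, 2] thus pays the fourth power of the largest degree at every vertex, although almost all vertices are isolated.

## VII. Conclusion

For one hidden clique with strong edges, and for degree and memory in the range (1), we have determined the memory–sample tradeoff up to logarithmic factors. With memory just below the size of one sample, the optimal degree exponent is four for nested learners and two for unrestricted ones. With unlimited memory it is one.

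Our proof shows that the learner's state is nearly uninformative about a typical fixed clique. This fails once a whole sample can be stored. The tradeoff for memory between $p$ and $pd$, and the worst case over all graphs of degree $d$, are not settled here.
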